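# Capacitated Fair-Range Clustering: Tight Hardness and Single-Exponential Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated fair-range clustering, one opens at most $k$ facilities in an $n$-point metric and assigns clients to them at minimum $k$-median or $k$-means cost. Facilities have capacities, and each of $t$ groups must contribute a number of centers from a prescribed range.

Gadekar and Thejaswi (2025) proved under Gap-ETH that any polynomial-factor approximation needs $n^{\Omega(k)}$ time with $O(k^3\log n)$ groups, even if a feasible solution is known. They also gave approximation algorithms for constant $t$. We close the gap between these results. Assuming only ETH, the time needed for a polynomial-factor approximation is, up to polynomial factors,
$$2^{\Theta(\min\{t\log k,\ k\log(en/k)\})}.$$
In particular, any unbounded number of groups rules out polynomial time, even when the groups are disjoint. The $n^{\Omega(k)}$ bound holds with $O(k\log n/\log k)$ groups, and this number is optimal.

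We also give deterministic $(3+\epsilon)$- and $(9+\epsilon)$-approximations for the two objectives in time $\epsilon^{-O(k)}k^{O(t)}n^{O(1)}$, improving on the randomized $(2^tk\epsilon^{-1}\log n)^{O(k)}n^{O(1)}$. For $k$-median and any $2\le r\le k$, we obtain an $O(\log r)$-approximation in time $3^{k/r}k^{O(t)}n^{O(1)}$.

## 1 Introduction

A clustering algorithm chooses $k$ centers from a set of facilities and sends every client to one of them. The $k$-median objective adds up the distances travelled, and the $k$-means objective adds up their squares. Two further restrictions are common. *Capacities* limit how many clients a center can take. *Fair-range constraints* bound, from below and above, the number of centers drawn from each of $t$ groups. A health authority that contracts $k$ clinics faces both: each clinic has limited staff, and the selection may have to meet quotas on ownership or language of service.

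Gadekar and Thejaswi [1] studied the combined problem. Their main hardness theorem says that knowing a feasible solution does not help. Under Gap-ETH, no $f(k)n^{o(k)}$-time algorithm achieves a polynomial factor with $O(k^3\log n)$ intersecting groups. They also gave an $O(\log k)$-approximation for $k$-median in time $(nk^t)^{O(1)}$, which is polynomial for constant $t$. These results leave open whether $\log\log n$ groups can be handled in polynomial time, and whether disjoint groups are easier.

> **Question:** *As a function of $n$, $k$ and $t$, how much time does it take to approximate capacitated fair-range clustering when a feasible solution is given?*

We answer this up to a constant factor in the exponent.

**Hardness of approximation.** One can enumerate all sets of centers in time $(en/k)^k$, or run a dynamic program over group counts in time $k^{O(t)}$. Under ETH, the faster of the two is optimal (Theorem 4.3). This follows from two reductions, one for few groups (Theorem 4.1) and one for few centers (Theorem 4.2).

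**Approximation algorithms.** We obtain the factors $3+\epsilon$ and $9+\epsilon$ of [1] in time single-exponential in $k$, with optimal dependence on $t$ (Theorem 5.4). To our knowledge, single-exponential time is new even without groups. We also show that the $O(\log k)$ guarantee is one end of a trade-off between time and accuracy (Theorem 5.2).

The table compares the results. Here $\Delta$ is the aspect ratio, and polynomial factors in running times are omitted.

| | Gadekar and Thejaswi [1] | This paper |
|---|---|---|
| Groups that rule out polynomial time | logarithmically many, intersecting | any unbounded number, disjoint |
| No $f(k)n^{o(k)}$ time | Gap-ETH, $t=O(k^3\log n)$ | ETH, $t=O(k\log n/\log k)$ |
| NP-hard factor for $k$-median on trees | about $\Delta/16$ | every factor below $\Delta$ |
| Time for $3+\epsilon$ and $9+\epsilon$ | $(2^tk\epsilon^{-1}\log n)^{O(k)}$ | $\epsilon^{-O(k)}k^{O(t)}$ |
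| Faster algorithms for $k$-median | $O(\log k)$ in time $k^{O(t)}$ | $O(\log r)$ in time $3^{k/r}k^{O(t)}$ |

Sections 2 and 3 cover earlier work and definitions. Sections 4 and 5 state the results and explain the ideas, and Section 6 discusses what remains open. Full proofs are in the appendices.

## 2 Related work

For capacitated $k$-median, Adamczyk et al. [2] gave a polynomial-time $O(\log k)$-approximation and a $(7+\epsilon)$-approximation in time $2^{O(k\log k)}n^{O(1)}$. Cohen-Addad and Li [3] reached $3+\epsilon$, and $9+\epsilon$ for $k$-means, in time $(k\epsilon^{-1}\log n)^{O(k)}n^{O(1)}$. Goyal et al. [4] obtained these factors for uniform capacities by sampling, and Dai et al. [5] extended the factor $3+\epsilon$ to general norms. Dai and Li [6] give recent polynomial-time algorithms that slightly violate a constraint.

Without capacities, disjoint groups admit a polynomial-time constant factor [7]. With intersecting groups, feasibility itself is NP-hard [8], and it needs time $|F|^{k-o(1)}$ under SETH when there are $|F|$ groups [9]. The latter paper also gives the factors $1+2/e+\epsilon$ and $1+8/e+\epsilon$ for the uncapacitated problem, parameterized by $k+t$.

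Our reductions use several known ideas. Facilities that represent partial assignments come from [1]. Compressing constraints with detecting matrices follows Knop et al. [10], and Lemma A.3 is a form of a coin-weighing bound of Grebinski and Kucherov [11]. The reduction for disjoint groups spreads the classical Subset Sum encoding over several small numbers, in the spirit of the lower bound for unary bin packing [12].

In the algorithms, moving clients to a few hubs follows [2], and the hubs are chosen greedily as in [13]. We use a subset recursion in the style of Dreyfus and Wagner [14], and color coding [15, 16]. Our embedding truncates that of Fakcharoenphol et al. [17] at a local scale, as in the local embeddings of [18]. Its target graphs resemble Mądry's $j$-trees [19].

## 3 The Capacitated Fair-Range Clustering Problem

**Definition 3.1.** An instance has clients $C\neq\emptyset$, facilities $F$, and a metric $d$ on the $n$ points of $C\cup F$. It specifies capacities $\zeta:F\to\mathbb Z_{\ge0}$, a budget $2\le k\le n$, and groups $G_1,\dots,G_t\subseteq F$ with requirements $\alpha_i\le\beta_i$. A feasible solution is a set $S\subseteq F$ with an assignment $\rho:C\to S$ such that
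$$|S|\le k,\qquad \alpha_i\le|S\cap G_i|\le\beta_i\ \ (i\in[t]),\qquad |\rho^{-1}(f)|\le\zeta(f)\ \ (f\in S).$$
Its cost is $\sum_{c\in C}d(c,\rho(c))^z$. The problem of minimizing the cost is called CFR$k$Med for $z=1$ and CFR$k$Means for $z=2$.

We assume that instances are feasible and write $\mathrm{opt}$ for the minimum cost. An instance is *seeded* if a feasible solution is part of the input. The aspect ratio $\Delta$ is the ratio of the largest to the smallest distance between distinct points of $C\cup F$. Distances have polynomial bit length, and $\log$ has base 2.

We use the randomized Exponential Time Hypothesis (ETH). By the sparsification lemma [20], it implies that for some $\gamma_0>0$, 3-SAT with $m$ clauses cannot be decided with bounded error in time $O(2^{\gamma_0m})$. The deterministic hypothesis suffices for lower bounds against deterministic algorithms.

## 4 On the Tight Hardness of Approximating Fair-Range Clustering

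The results of this section hold for both objectives. All lower bounds hold for seeded instances on tree metrics.

**Theorem 4.1 (few groups).** *Assume ETH. There is $\delta>0$ such that, for every sufficiently large fixed $t$, no $O(n^{\delta t})$-time algorithm achieves a polynomial factor on instances with $t$ disjoint groups and two capacity values. Consequently, for every unbounded nondecreasing function $g$, no polynomial-time algorithm achieves a polynomial factor on instances with at most $g(n)$ disjoint groups.*

The restriction to constantly many groups in [1] is therefore necessary for polynomial time. Capacities cause this hardness, since disjoint groups are tractable without them [7]. The next theorem needs no capacities.

**Theorem 4.2 (few centers).** *Assume ETH. There are $\delta,c>0$ with the following property. For every sufficiently large fixed $k$ and every integer polynomial $D(n)\ge2$, no $O(n^{\delta k})$-time algorithm achieves a factor below $\Delta^z$ on uncapacitated instances with one client, $\Delta=D(n)$, and*
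$$t\le ck\log n/\log k.$$
*When $k$ and $t$ are unrestricted, achieving a factor below $\Delta^z$ is NP-hard.*

Both bounds are sharp. If $C\cap F=\emptyset$, the seed is already a $\Delta^z$-approximation. If $t=o(k\log n/\log k)$, then $k^{O(t)}=n^{o(k)}$.

For general parameters, put
$$\mu(n,k,t)=\min\{t\log k,\ k\log(en/k)\}.$$
A *regime* is a sequence $(n_j,k_j,t_j)_{j\ge1}$, computable in time $j^{O(1)}$, such that
$$8\le k_j\le n_j,\qquad t_j\ge3,\qquad \mu(n_j,k_j,t_j)=\Theta(j),\qquad \log(n_jt_j)=o(j).$$
The third condition says that the sequence has no large gaps. The fourth says that $2^\mu$ is superpolynomial in the input size.

**Theorem 4.3 (all regimes).** *Fix a regime and consider the instances whose parameters $(n,k,t)$ occur in it. A polynomial-factor approximation can be computed in time $2^{O(\mu)}$. Under ETH, none can be computed in time $2^{o(\mu)}$.*

**Technical overview.** A group count lies between $0$ and $k$, so it can carry about $\log k$ bits. The reductions of [1] use each group to check one bit. Ours use $\Omega(\log k)$ bits per group.

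For Theorem 4.1, take an isolated site with $Q$ clients, one facility of capacity $Q$, and $Q$ facilities of capacity one. If the large facility is closed, all the small ones must open. One binary choice thus adds a prescribed vector to the group counts. We store many Boolean equations in the digits of each count.

For Theorem 4.2, there are too few centers to write numbers in unary. We instead sort the equations into classes so that each facility touches at most one equation per class. Any sum of distinct equations from one class is then a valid group constraint. A detecting matrix replaces $s$ equations by $O(s/\log s)$ such sums.

## 5 Approximation Algorithms with Optimal Dependence on the Number of Groups

Both algorithms reduce to one auxiliary problem. Let $V=\{0,\dots,k\}^{t+1}$, with coordinates $0,\dots,t$. Call $\kappa\in V$ *admissible* if $\alpha_i\le\kappa_i\le\beta_i$ for all $i\in[t]$. For a facility $f$, put
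$$\chi(f)=(1,\mathbf 1[f\in G_1],\dots,\mathbf 1[f\in G_t]).$$
A set $S$ meets the budget and the requirements exactly when $\sum_{f\in S}\chi(f)$ is admissible.

In *terminal selection*, each of $p$ terminals has a list of options. An option $o$ has a location $x(o)$ in the metric, an integer supply $b(o)\in[-n,n]$, a price $\pi(o)\ge0$, and a vector $\kappa(o)\in V$. We must choose one option per terminal so that the supplies sum to zero and the vectors have an admissible sum. We pay the prices and the cost of an integral transportation plan. The plan ships directly from terminals of positive supply to terminals of negative supply, at cost $d^z$ per unit.

**Lemma 5.1.** *Terminal selection with $\Lambda$ options in total can be solved exactly in time $3^pk^{O(t)}(\Lambda pn)^{O(1)}$.*

Some optimal plan is supported on a forest. A subtree interacts with the rest only through its root, its total supply and its count vector. A recursion over subsets can therefore find the forest and the options together.

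### 5.1 From polynomial time to exponential time

**Theorem 5.2.** *For every integer $2\le r\le k$, a randomized algorithm for CFR$k$Med returns a feasible solution of expected cost $O(\log r)\cdot\mathrm{opt}$ in time $3^{k/r}k^{O(t)}n^{O(1)}$.*

The case $r=k$ is the $k$-median guarantee of [1]. Within the same time bound $(nk^t)^{O(1)}$, a better choice of $r$ gives the factor
$$O\!\left(\log\Big(2+\frac{k}{t\log k+\log n}\Big)\right).$$
For every fixed $\delta>0$, the theorem also gives a constant factor in time $2^{\delta k}k^{O(t)}n^{O(1)}$.

The proof keeps a small part of the metric intact and embeds the rest into trees. A *clique-tree on $K$* is a complete graph on copies of the points of $K$, with edge lengths given by $d$, together with a weighted tree hanging from each clique vertex.

**Lemma 5.3.** *Let $(H,d)$ be a $k$-point metric and let $2\le r\le k$. In polynomial time, one can sample a clique-tree on at most $k/r$ points of $H$ that contains the points of $H$ as leaves. Its shortest-path metric $d'$ satisfies, for all $u,v\in H$,*
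$$d(u,v)\le d'(u,v)\qquad\text{and}\qquad \mathbb E\,d'(u,v)\le O(\log r)\,d(u,v).$$

### 5.2 Single-exponential parameterized approximation algorithms

**Theorem 5.4.** *For $0<\epsilon\le1/2$, there are deterministic algorithms with factor $3+\epsilon$ for CFR$k$Med and $9+\epsilon$ for CFR$k$Means that run in time $\epsilon^{-O(k)}k^{O(t)}n^{O(1)}$.*

The algorithms of [1, 3] guess a leader and a radius for every cluster, which takes $k^{\Omega(k)}$ guesses. We move the clients to $O(k\log(1/\epsilon))$ hubs and solve the moved instance exactly with Lemma 5.1.

The dependence on $t$ is optimal. On the instances of Theorem 4.2, $k^{\delta t/(2c)}\le n^{\delta k/2}$. Hence ETH excludes time $f(k)\,k^{\delta t/(2c)}n^{O(1)}$ for every function $f$.

## 6 Conclusions and Discussion

**Conclusions.** Under ETH, polynomial-time approximation is possible exactly when the number of groups is bounded. Beyond that point, the optimal exponent of the running time is $\Theta(\mu)$. Constant factors are available in time $2^{O(k+t\log k)}n^{O(1)}$.

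**Limitations.** We improve the time needed for the factors $3+\epsilon$ and $9+\epsilon$, but not the factors themselves. For constant $t$ and $k=n^{\Omega(1)}$, our polynomial-time factor for $k$-median remains $O(\log k)$. Theorem 5.2 does not cover $k$-means, because expected stretch does not control expected squared stretch. For the same reason, we do not use the $O(\log^2k)$ bound for $k$-means stated in [1].

**Broader impact.** These are worst-case results. They show that quotas which are easy to handle alone can become hard when combined with capacities. They do not address which quotas are appropriate in an application.

## A On the Tight Hardness of Approximating Fair-Range Clustering

In both reductions the points are partitioned into *sites*. Distinct points are at distance $1$ if they share a site, and at distance $D\ge2$ otherwise. This is the metric on the leaves of a tree of depth two.

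An *exact-one system* has Boolean variables $x_1,\dots,x_N$ and at most $N$ equations $\sum_{i\in E}x_i=1$ with $1\le|E|\le4$. Each variable occurs in at most three equations. In the problem SWITCH, we are given such a system and a solution $x^\circ$ with $x^\circ_1=0$. We must decide whether there is a solution with $x_1=1$.

**Lemma A.1.** *SWITCH is NP-hard. Under ETH, there is $\gamma>0$ such that it cannot be decided in time $O(2^{\gamma N})$.*

*Proof.* Given a 3-CNF formula $\phi$ with $m$ clauses, build a circuit of $O(m)$ NAND gates that computes $\neg w\vee\phi$, where $w$ is a new input. Introduce a variable for each input and each gate. For a gate $g$ with inputs $u,v$, add four variables $p_{ab}$ and the equations
$$p_{00}+p_{01}+p_{10}+p_{11}=1,\quad u+p_{00}+p_{01}=1,\quad v+p_{00}+p_{10}=1,\quad g+p_{11}=1.$$
They say that $p_{uv}$ is the only nonzero $p_{ab}$ and that $g=\mathrm{NAND}(u,v)$. Add an equation setting the output to $1$. Solutions now correspond to accepted inputs.

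Replace each variable having $s$ occurrences by copies $y_1,\dots,y_s$, one per occurrence. Link the copies with new variables $y'_j$ and equations $y_j+y'_j=1$ and $y'_j+y_{j+1}=1$. Let $x_1$ be a copy of $w$. Add unused variables until there are at least as many variables as equations. Then $N=O(m)$.

Any input with $w=0$ gives $x^\circ$. A solution with $x_1=1$ exists exactly when $\phi$ is satisfiable. ∎

### A.1 Reduction with few disjoint groups

**Lemma A.2.** *Let $t\ge3$, $L=\lceil(N+1)/(t-2)\rceil$ and $Q=5^L$. From a SWITCH instance one can construct, in time polynomial in the output size, a seeded instance with $t$ disjoint groups, capacities in $\{1,Q\}$, $n=2N(2Q+1)$ and $k=N(Q+1)$, such that:*

- *(Yes case) if the answer is yes, then $\mathrm{opt}\le n$;*
- *(No case) if the answer is no, then $\mathrm{opt}\ge D$.*

*Proof.* **Construction.** Append the equation $x_1=1$. Distribute the equations among $t-2$ bundles of size at most $L$. Within each bundle, give the equations distinct weights $\omega(E)\in\{5^0,\dots,5^{L-1}\}$. For $i\in[2N]$ and $j\in[t-2]$, put
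$$w_{ij}=\sum_{E\text{ in bundle }j,\ i\in E}\omega(E),\qquad a_j=\sum_{E\text{ in bundle }j}\omega(E).$$
Thus $w_{ij}=0$ for $i>N$. A variable occurs in at most four equations, so $\sum_{j\le t-2}w_{ij}\le4\cdot5^{L-1}<Q$. Define
$$w_{i,t-1}=Q-\sum_{j\le t-2}w_{ij},\qquad a_{t-1}=NQ-\sum_{j\le t-2}a_j,\qquad a_t=N.$$

Create $2N$ sites. Site $i$ contains $Q$ clients, one *large* facility of capacity $Q$, and $Q$ *small* facilities of capacity $1$. The large facility belongs to $G_t$. The small facilities are divided among $G_1,\dots,G_{t-1}$, with $w_{ij}$ of them in $G_j$. Set $\alpha_j=\beta_j=a_j$ for all $j$, and $k=\sum_ja_j=NQ+N$.

**Seed.** Equations are nonempty, so $a_j\le\sum_{i\le N}w_{ij}=|G_j|$ for $j\le t-2$. Summing these inequalities shows that $a_{t-1}\ge0$. The sites $i>N$ contribute $NQ\ge a_{t-1}$ members to $G_{t-1}$, and $|G_t|=2N$. Hence we can pick $a_j$ facilities from each $G_j$.

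Any such choice has $N$ large and $NQ$ small facilities. Its total capacity is $2NQ=|C|$, so it extends to a feasible solution.

**Yes case.** Let $x$ be a solution with $x_1=1$. Extend $\{i:x_i=1\}$ by indices above $N$ to a set $I$ of size $N$. Open all small facilities at the sites in $I$, and the large facility at every other site.

Since $x$ is a solution, $\sum_{i\in I}w_{ij}=a_j$ for $j\le t-2$. The same follows for $j=t-1$, because $NQ$ small facilities are open. Exactly $N$ large facilities are open. Every client can be served at its own site, so the cost is $|C|\le n$.

**No case.** Suppose that a feasible solution costs less than $D$. Then every client is served at its own site. Let $I$ be the set of the $N$ sites whose large facility is closed. All $Q$ small facilities are open at each of these sites, and this accounts for all $NQ$ open small facilities. Therefore, for $j\le t-2$,
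$$\sum_{E\text{ in bundle }j}|E\cap I|\,\omega(E)=\sum_{i\in I}w_{ij}=a_j=\sum_{E\text{ in bundle }j}\omega(E).$$
As $|E\cap I|\le4$, uniqueness of base-5 expansions gives $|E\cap I|=1$ for every $E$. The indicator of $I\cap[N]$ is then a solution with $x_1=1$. ∎

The lemma also holds with only lower bounds, since $\sum_ja_j=k$ forces equality. It holds with only upper bounds as well, since the total capacity must reach $|C|$.

### A.2 Reduction with few centers

**Lemma A.3.** *For every $s\ge1$, there is a 0/1 matrix $M$ with $s$ columns and $O(s/\log(2s))$ rows such that $\mathbf 1$ is the only $y\in\mathbb Z_{\ge0}^s$ with $My=M\mathbf1$. It can be found in time $2^{O(s^2)}$.*

*Proof.* For bounded $s$, take the identity matrix. Otherwise take the all-ones row and $h=\lceil16s/\log s\rceil$ independent uniformly random rows.

The first row forces $\sum_iy_i=s$, which leaves at most $4^s$ candidates. For a candidate $y\ne\mathbf1$, the support of $y-\mathbf1$ has some size $j\ge2$. The entries of $y$ on this support sum to $j$. So there are at most $\binom sj4^j\le(4s)^j$ candidates for each $j$.

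By Erdős's theorem [21], at most $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt j$ subsets of $j$ nonzero reals have any given sum. A random row is thus orthogonal to $y-\mathbf1$ with probability at most $j^{-1/2}$. Treat $j\le\sqrt s$ and $j>\sqrt s$ separately. The probability that some candidate $y\neq\mathbf 1$ survives all rows is at most
$$\sqrt s\,(4s)^{\sqrt s}\,2^{-h/2}+4^s s^{-h/4}=o(1).$$
To find $M$, test every choice of the $h$ rows against every candidate. ∎

Deleting columns preserves the property, because a shorter vector can be extended by ones.

**Lemma A.4.** *There is a constant $c$ with the following property. Given a SWITCH instance and $1\le q\le N$, one can construct a seeded uncapacitated instance with one client and*
$$k=q,\qquad n=q2^{\lceil N/q\rceil}+1,\qquad t\le cN/\log(2q).$$
*Its optimum is $1$ if the answer is yes, and $D^z$ otherwise. The construction takes time $2^{O(N^{2/3})}+(nN\log D)^{O(1)}$.*

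*Proof.* **Facilities.** Partition the variables into $q$ nonempty blocks of size at most $b=\lceil N/q\rceil$. Create a facility for each block and each assignment to it that does not set two variables of one equation to $1$.

Call the blocks and the equations *items*. A facility *covers* its own block, and every equation in which it sets a variable to $1$. A set of facilities covers every item exactly once if and only if it consists of the restrictions of one solution to the $q$ blocks.

**Groups.** Two equations *conflict* if some block meets both. An equation meets at most four blocks, and a block meets at most $3b$ equations. So each equation conflicts with fewer than $12b$ others. Greedy coloring splits the equations into at most $12b$ conflict-free classes. Let the blocks form one more class. Each class has at most $q$ items, and a facility covers at most one item of each class.

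Let $s=\lceil q^{1/3}\rceil$ and take $M$ from Lemma A.3. Cut each class into at most $\lceil q/s\rceil$ chunks of size at most $s$. Identify the items of a chunk with columns of $M$, deleting the unused columns.

Create one group for each chunk and each row of $M$. It consists of the facilities that cover an item of the chunk marked $1$ in that row. Both of its requirements equal the number of marked items. The number of groups is at most
$$(12b+1)\lceil q/s\rceil\cdot O(s/\log(2s))=O(N/\log(2q)).$$

**Feasible sets.** Fix a set $S$ and a chunk. Let $y$ record how often $S$ covers each item of the chunk. A facility covers at most one of these items, so the group counts of the chunk are exactly the entries of $My$. By Lemma A.3, the chunk's requirements hold if and only if $y=\mathbf1$.

The sets that meet all requirements therefore correspond exactly to solutions of the system, and each has size $q$. The solution $x^\circ$ provides the seed.

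**Metric.** One site contains the client and all facilities that set $x_1=1$. Every other facility has its own site. Add facilities that lie in no group, each at its own site, until $n$ has the stated value. A feasible set costs $1$ if its solution has $x_1=1$, and $D^z$ otherwise. Both distances occur, so $\Delta=D$. ∎

### A.3 Proofs of the theorems

To exclude an approximation factor $n^a$, take $D=n^{a+2}$ with $a$ a positive integer. Such an approximation then separates the two cases of either reduction.

**Proof of Theorem 4.1.** For fixed $t$, Lemma A.2 gives $N\le n=O(N5^{N/(t-2)})$. Since $t/(t-2)\le3$,
$$n^{\delta t}\le N^{O(1)}5^{3\delta N}.$$
Choose $\delta$ with $5^{3\delta}<2^\gamma$. The construction takes time $N^{O(1)}2^{O(N/t)}$, which is $O(2^{\gamma N})$ for large $t$. An $O(n^{\delta t})$-time approximation would thus contradict Lemma A.1.

Now suppose that an $O(n^b)$-time algorithm handles $g(n)$ groups. Fix a large $t\ge b/\delta$. The constructed instances satisfy $t\le g(n)$ for all large $N$, and the same contradiction follows. ∎

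**Proof of Theorem 4.2.** Apply Lemma A.4 with $q=k$. Since $N\le k\log n$, we have $t\le ck\log n/\log k$. For fixed $k$ we also have $n=O(2^{N/k})$.

An algorithm with factor below $D^z$ returns a solution of cost $1$ exactly in the yes case. With $\delta=\gamma/2$ and $k$ large, the construction and an $O(n^{\delta k})$-time algorithm together take time $O(2^{\gamma N})$. This contradicts Lemma A.1.

For NP-hardness, take $q=N$ and use the identity matrix for $M$. The construction then runs in polynomial time. ∎

**Proof of Theorem 4.3.** *Upper bound.* There are at most $(en/k)^k$ sets of at most $k$ facilities. For each set, minimum-cost flow finds the best assignment.

Alternatively, use Theorem 5.2 with $r=k$. In time $k^{O(t)}n^{O(1)}$ and with probability at least $2/3$, it returns a solution $\rho$ with $k$-median factor $a=O(\log k)$. If $\rho^*$ is optimal for $k$-means, then
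$$\sum_cd(c,\rho(c))^2\le\Big(\sum_cd(c,\rho(c))\Big)^2\le a^2\Big(\sum_cd(c,\rho^*(c))\Big)^2\le a^2n\sum_cd(c,\rho^*(c))^2.$$
So $\rho$ achieves a polynomial factor for both objectives. The faster of the two methods takes time $2^{O(\mu)}$.

*Lower bound.* Let $A=\max\{56,3c\}$, with $c$ from Lemma A.4. Given a SWITCH instance with $N$ large, choose a triple $(n,k,t)$ of the regime with $AN\le\mu=O(N)$. We first build an instance whose parameters are at most $n$, $k$ and $t$.

*Case 1: $k\ge N^2$.* Apply Lemma A.2 with $t$ groups. Then
$$L\le1+6N/t\le1+(6/A)\log k,$$
so $Q\le5k^{14/A}\le5k^{1/4}$. The numbers of points and of centers are both at most $6NQ\le30k^{3/4}\le k\le n$.

*Case 2: $k<N^2$.* Apply Lemma A.4 with $q=\min\{N,\lceil k/8\rceil\}$. As $k\ge8$, we have $q\le k/4$ and $2q\ge k^{1/3}$. The number of groups is at most $3cN/\log k\le t$.

If $q=N$, there are $2q+1\le n$ points. Otherwise $N/q\le8N/k\le\frac12\log(en/k)$, and the number of points is at most
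$$\tfrac k4\cdot2\sqrt{en/k}+1\le0.83\,n+1\le n.$$

In either case, pad the instance to exactly $(n,k,t)$. Raise the budget, add empty groups with requirement $0$, and add facilities that lie in no group, each at its own site. The requirements already fix how many original facilities are open, and serving a client at an added facility costs at least $D$. So the seed and the gap are preserved.

Since $\log(nt)=o(N)$, the construction takes time $2^{o(N)}$. A $2^{o(\mu)}$-time approximation would decide SWITCH in time $2^{o(N)}$, contradicting Lemma A.1. ∎

## B A Trade-off Between Time and Approximation

### B.1 An exact algorithm for terminal selection

**Proof of Lemma 5.1.** A *partial solution* on a set $U$ of terminals consists of one option per terminal and a rooted spanning tree on $U$. Write $b_v$ and $x_v$ for the supply and location chosen at $v$. Write $s_v$ for the total supply in the subtree of $v$.

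The edge from $v$ to its parent $u$ is *legal* if one of the following holds:

- $s_v=0$;
- $s_v>0$ and $b_v>0>b_u$;
- $s_v<0$ and $b_v<0<b_u$.

We require all edges to be legal. The *value* of a partial solution is the sum of its prices plus the sum of $|s_v|\,d(x_v,x_u)^z$ over its edges.

Suppose that $U$ contains all terminals and the total supply is zero. Send $s_v$ units from each non-root $v$ to its parent, reversing the direction if $s_v<0$. Every terminal then has net outflow equal to its supply. By legality, each shipment goes from a positive terminal to a negative one. The result is a transportation plan, and its cost plus the prices equals the value.

Conversely, fix the options. An optimal vertex of the transportation polytope is integral and has acyclic support. Extend the support to a spanning tree by edges that carry nothing, and choose a root. Conservation forces the signed flow from $v$ to its parent to be $s_v$, so all edges are legal. It therefore suffices to minimize the value.

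Let $T[U,o,\sigma,\kappa]$ be the least value of a partial solution on $U$ whose root uses option $o$, whose total supply is $\sigma$, and whose vectors sum to $\kappa$. Here $|\sigma|\le pn$ and $\kappa\in V$. For a singleton $U$, the only finite entries are $T[U,o,b(o),\kappa(o)]=\pi(o)$.

For larger $U$, detach one child of the root together with its subtree. This does not change $s_v$ for any non-root $v$. Hence
$$T[U,o,\sigma,\kappa]=\min\Big\{T[U\setminus U',o,\sigma-\sigma',\kappa-\kappa']+T[U',o',\sigma',\kappa']+|\sigma'|\,d(x(o),x(o'))^z\Big\}.$$
The minimum is over nonempty $U'\subset U$ that avoid the root, options $o'$ of terminals in $U'$, and all $\sigma',\kappa'$ for which the joining edge is legal.

The answer is the least entry in which $U$ is the set of all terminals, $\sigma=0$, and $\kappa$ is admissible. Backtracking recovers the solution. There are at most $3^p$ pairs $(U,U')$, and $|V|=k^{O(t)}$, which gives the running time. ∎

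### B.2 Embedding into clique-trees

All balls in this subsection are closed balls in $H$. We use the following consequence of [22, Lemma 3.1], which analyzes the random partition of Calinescu, Karloff and Rabani. For every integer $i$, one can sample in polynomial time a partition $P_i$ of $H$ into parts of diameter at most $2^i$ such that, whenever $d(u,v)\le2^{i-3}$,
$$\Pr[P_i(u)\ne P_i(v)]\le\frac{16\,d(u,v)}{2^i}\ln\frac{|B(u,2^i)|}{|B(u,2^{i-3})|}.\tag{1}$$
Here $P_i(u)$ is the part that contains $u$.

**Proof of Lemma 5.3.** **The clique.** Let $R(u)>0$ be the least radius with $|B(u,R(u))|\ge r$. The triangle inequality gives $|R(u)-R(v)|\le d(u,v)$.

Scan the points in nondecreasing order of $R$. Add $u$ to $K$ if $B(u,R(u))$ is disjoint from the corresponding balls of the points already added. Then $|K|\le k/r$, and $d(u,K)\le2R(u)$ for every $u$.

**The trees.** Draw $\theta$ uniformly from $[0,1)$ and put $\lambda(u)=\lfloor\log R(u)-\theta\rfloor-1$. Thus
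$$R(u)/8<2^{\lambda(u)}\le R(u)/2.$$
Let $i_0=\lfloor\log d_{\min}\rfloor-3$, where $d_{\min}$ is the least distance in $H$. Then $i_0\le\lambda(u)$ for all $u$. Sample $P_i$ for $i_0\le i\le\max_u\log R(u)$.

For each $u$ and each $i_0\le i\le\lambda(u)$, create the node
$$\nu_i(u)=\big(\lambda(u);\,P_{\lambda(u)}(u),\dots,P_i(u)\big),$$
identifying equal tuples. For $i<\lambda(u)$, join $\nu_i(u)$ to $\nu_{i+1}(u)$ by an edge of length $2^{i+1}$. The parts of $P_{i_0}$ are singletons, so we identify $u$ with the leaf $\nu_{i_0}(u)$.

Call $\nu_{\lambda(u)}(u)$ the *top node* of $u$. For each top node, of level $\lambda$ say, fix a point $w$ below it and a point $g\in K$ nearest to $w$. Join the top node to the clique vertex $g$ by an edge of length $17\cdot2^\lambda$. Every $u$ below this node satisfies
$$d(u,g)\le2^\lambda+2R(w)\le17\cdot2^\lambda.\tag{2}$$

**Deterministic bounds.** Fix $u\ne v$, and write $\ell=d(u,v)$ and $R=R(u)$. If $u$ and $v$ share a top node and their lowest common ancestor has level $i$, then
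$$\ell\le2^i\le d'(u,v)\le2^{i+2}.\tag{3}$$

Otherwise the path between them passes through their clique vertices $g$ and $g'$, which may coincide. The path from $u$ to $g$ has length between $17\cdot2^{\lambda(u)}$ and $19\cdot2^{\lambda(u)}$, and likewise for $v$. By (2) and the triangle inequality,
$$\ell\le d'(u,v)\le36\big(2^{\lambda(u)}+2^{\lambda(v)}\big)+\ell.\tag{4}$$
In both cases, $\ell\le d'(u,v)\le36R+19\ell$. This finishes the proof if $\ell\ge R/2$.

**Expected stretch.** Let $\ell<R/2$. The random shift $\theta$ gives
$$\Pr[\lambda(u)\ne\lambda(v)]\le|\log R(u)-\log R(v)|\le3\ell/R.$$
So this event contributes $O(\ell)$ to $\mathbb E\,d'(u,v)$.

If $\lambda(u)=\lambda(v)$, let $i\le\lambda(u)$ be the largest level at which $P_i$ separates $u$ from $v$. By (3) and (4), $d'(u,v)\le72\cdot2^i+\ell$. Therefore
$$\mathbb E\,d'(u,v)\le O(\ell)+72\sum_{i\ge i_0:\ 2^i\le R/2}2^i\Pr[P_i(u)\ne P_i(v)].$$
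The terms of the sum with $2^i<8\ell$ total at most $16\ell$. Apply (1) to the others. The logarithms telescope along each residue class of $i$ modulo $3$, and $|B(u,R/2)|<r$. These terms thus total at most $48\ell\ln r$. ∎

### B.3 Proof of Theorem 5.2

**Embedding the instance.** Ignoring capacities and groups, compute a constant-factor $k$-median solution [23]. Pad it with arbitrary points to a set $H$ of size $k$. Let $h(x)$ be a point of $H$ nearest to $x$. Then $\sum_cd(c,h(c))=O(\mathrm{opt})$.

Apply Lemma 5.3 to $H$. Attach every client and every facility $x$ to $h(x)$ as a separate leaf, by an edge of length $d(x,h(x))$. The resulting metric $d'$ dominates $d$.

For a client $c$ and a facility $f$, put $s=d(c,f)+d(c,h(c))$. Then $d(f,h(f))\le s$ and $d(h(c),h(f))\le2s$. It follows that $\mathbb E\,d'(c,f)=O(\log r)\,s$.

Summing over an optimal assignment shows that the optimum under $d'$ has expectation $O(\log r)\cdot\mathrm{opt}$. Since $d\le d'$, it remains to solve the instance exactly under $d'$.

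**Solving the embedded instance.** Fix the open facilities and integer loads on them that sum to $|C|$. For a tree node $v$, let $b_v$ be the number of clients in its subtree minus the total load there.

By path decomposition, the best assignment with these loads costs as much as a minimum-cost flow in the graph. That flow carries $|b_v|$ units on the edge above each non-root $v$. On the clique, the triangle inequality lets it ship directly from roots with $b_v>0$ to roots with $b_v<0$.

Let $A_v[b,\kappa]$ be the least cost of the edges below $v$, over all choices in its subtree with $b_v=b$ and count vector $\kappa$. At the leaves, the following entries are zero and all others are infinite:

- for a client, the entry $[1,\mathbf0]$;
- for a facility $f$, the entry $[0,\mathbf0]$ and the entries $[-j,\chi(f)]$ with $0\le j\le\min\{\zeta(f),n\}$.

At an internal node, merge the children one at a time. Supplies and vectors add, and a child with supply $b$ pays $|b|$ times the length of its edge. Only entries with $|b|\le n$ and $\kappa\in V$ are needed. All tables are therefore computed in time $k^{O(t)}n^{O(1)}$.

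Make each clique vertex $g$ a terminal. Each finite entry $A_g[b,\kappa]$ becomes an option with location $g$, supply $b$, vector $\kappa$ and price $A_g[b,\kappa]$. A clique vertex with nothing attached has only the zero option. Lemma 5.1, with $z=1$ and $p\le k/r$, finds the optimum in time $3^{k/r}k^{O(t)}n^{O(1)}$. ∎

## C A Single-Exponential Approximation Algorithm

Fix an optimal solution $(S^*,\rho^*)$ and put $\eta=\epsilon/16$. For $H\subseteq F$, let $\Phi(H)=\sum_cd(c,H)^z$.

### C.1 Choosing the hubs

**Lemma C.1.** *A set $H\subseteq F$ with $|H|=O(k\log(1/\epsilon))$ and $\Phi(H)\le(1+\eta)\,\mathrm{opt}$ can be found in deterministic polynomial time.*

*Proof.* Metric $k$-median and $k$-means have deterministic polynomial-time constant-factor approximations [23, 24]. They give a set $H$ with $|H|\le k$ and $\Phi(H)\le a\cdot\mathrm{opt}$, for a constant $a\ge1$.

For any $H$, comparing client by client gives
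$$\sum_{f\in S^*}\big(\Phi(H)-\Phi(H\cup\{f\})\big)\ge\Phi(H)-\Phi(H\cup S^*)\ge\Phi(H)-\mathrm{opt}.$$
While $\Phi(H)>\mathrm{opt}$, adding the best single facility therefore multiplies $\Phi(H)-\mathrm{opt}$ by at most $1-1/k$. Perform $\lceil k\ln(a/\eta)\rceil$ such additions, stopping early if $H=F$. ∎

### C.2 Proof of Theorem 5.4

Take $H$ from Lemma C.1, and let $h(c)$ be a hub nearest to $c$. Define the *moved cost* of a solution as $\sum_cd(h(c),\rho(c))^z$. We compute a feasible solution of minimum moved cost.

**Colorings.** By [16], one can construct in time $2^{O(k)}n^{O(1)}$ a family of $2^{O(k)}\log n$ maps $F\to[k]$ such that every set of at most $k$ facilities is mapped injectively by some member. For each coloring in the family, create the following terminals, with all prices zero.

- Each hub $u$ is a terminal with one option. It has location $u$, supply $|h^{-1}(u)|$ and vector $\mathbf0$.
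- Each color is a terminal. For every facility $f$ of that color and every $0\le j\le\min\{\zeta(f),n\}$, it has an option with location $f$, supply $-j$ and vector $\chi(f)$. It also has a null option with supply $0$, vector $\mathbf0$ and an arbitrary location.

A selection opens at most one facility per color, so no facility is opened twice. Admissibility enforces the budget and the requirements. The transportation plan distributes the clients of each hub among the open facilities within their capacities, and its cost is the moved cost.

Conversely, every feasible solution whose centers have distinct colors arises in this way. The options with $j=0$ represent centers that are opened only to meet a requirement.

Apply Lemma 5.1 to every coloring and keep the best result $(S,\rho)$. It has minimum moved cost among all feasible solutions.

**Approximation factor.** Let $\|\cdot\|$ denote the $\ell_z$ norm of a vector indexed by the clients. The triangle inequality and the choice of $\rho$ give
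$$\begin{aligned}
\|d(c,\rho(c))\|&\le\|d(c,h(c))\|+\|d(h(c),\rho(c))\|\\
&\le\|d(c,h(c))\|+\|d(h(c),\rho^*(c))\|\\
&\le2\|d(c,h(c))\|+\|d(c,\rho^*(c))\|\\
&\le(3+2\eta)\,\mathrm{opt}^{1/z}.
\end{aligned}$$
For $z\in\{1,2\}$, we have $(3+2\eta)^z\le3^z+\epsilon$.

**Running time.** There are $p=|H|+k=O(k\log(1/\epsilon))$ terminals and $O(n^2)$ options. Over all colorings, the time is
$$2^{O(k)}\cdot3^p\cdot k^{O(t)}n^{O(1)}=\epsilon^{-O(k)}k^{O(t)}n^{O(1)}.\qquad∎$$
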